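# Limits of the Optimally Scaled Worst-Case CVaR Approximation for Convex Uncertain Constraints with Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Wang approximate a Wasserstein joint chance constraint, whose $T$ constraint functions are convex in the uncertainty, by a worst-case conditional value-at-risk (CVaR) constraint with one scaling parameter per function. In this paper, we determine how conservative this model can be when the scalings are globally optimal. We study the ratio between the risk that the model assigns to a decision and its true worst-case violation probability. We assume that every constraint can be violated on the support, and that the data come from a log-concave distribution lying within half the Wasserstein radius of the empirical one.

The largest possible ratio has order $\sqrt{T\ln(eT)}$. The upper bound holds for every dimension, norm and radius; the matching example has dimension $T$, a small radius and a small risk level. For uniform data on the unit disc and radius $\delta$, the largest ratio is $(\ln\min\{T,1/\delta\})^{1-o(1)}$, and convex quadratic constraints attain this order. For uniform data on the unit ball of $\mathbb R^m$, $m\ge2$, the ratio is $\delta^{-o(1)}$ uniformly in $T$ if and only if the tube doubling conjecture holds in $\mathbb R^m$. By a theorem of Wang and Zahl, this is the case for $m=3$.

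## 1 Introduction

### 1.1 Problem Setting

We consider the distributionally robust chance-constrained program (DRCCP) of Gu and Wang [1]:

$$
\min_{x\in S}\ c^\top x\qquad\text{s.t.}\qquad \inf_{\mathbb Q\in\mathcal B_\delta(\mathbb P_N)}\mathbb Q\{\xi: f_t(x,\xi)\ge0,\ \forall t\in[T]\}\ge1-\epsilon. \tag{1}
$$

Here $\mathbb P_N$ is the empirical distribution of $N$ independent samples from a distribution $\mathbb P$ on $\Xi\subseteq\mathbb R^m$. The ball $\mathcal B_\delta(\cdot)$ consists of the distributions on $\Xi$ within distance $\delta$ of its center in the 1-Wasserstein metric $W$ induced by a norm $\|\cdot\|$. We write $Z_D(\epsilon)$ for the set defined by the chance constraint.

The worst-case CVaR approximation $Z_C(\epsilon)\subseteq Z_D(\epsilon)$ has the following description [1, Proposition 1 and (21)]. It consists of the decisions that are safe on all of $\Xi$, together with those for which some $\alpha\in\mathbb R^T_{++}$ satisfies

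$$
\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P_N)}\mathbb E_{\mathbb Q}\Big[\max_{t\in[T]}\big(1-\alpha_tf_t(x,\xi)\big)_+\Big]\le\epsilon. \tag{2}
$$

Optimizing over $(x,\alpha)$ is a biconvex problem. We ask what is still lost if that problem is solved exactly.

Fix a decision $x$ and abbreviate $f_t(\xi)=f_t(x,\xi)$. We use three assumptions.

**(A1)** The set $\Xi$ is closed and convex, and each $f_t$ is convex and continuous on $\Xi$.

**(A2)** Each $f_t$ is negative somewhere on $\Xi$.

**(A3)** The distribution $\mathbb P$ is log-concave: $\mathbb P((1-w)A+wB)\ge\mathbb P(A)^{1-w}\mathbb P(B)^w$ for convex Borel sets $A,B$ and $0<w<1$.

Assumption (A1) is the setting of [1], and (A2) excludes constraints that are redundant at $x$. Gaussian distributions, products of exponential distributions and uniform distributions on convex bodies satisfy (A3) [11].

A tuple $f=(f_1,\dots,f_T)$ satisfying (A1) and (A2) is called a *system*. Its true risk and its CVaR risk are

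$$
R_D^\delta(\mathbb P)=\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P)}\mathbb Q\Big\{\min_tf_t<0\Big\},\qquad
R_C^\delta(\mathbb P)=\inf_{\alpha\in\mathbb R_{++}^T}\ \sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P)}\mathbb E_{\mathbb Q}\Big[\max_t(1-\alpha_tf_t)_+\Big].
$$

Thus $x\in Z_D(\epsilon)$ exactly when $R_D^\delta(\mathbb P_N)\le\epsilon$. The CVaR model accepts $x$ if $R_C^\delta(\mathbb P_N)<\epsilon$ and rejects it if $R_C^\delta(\mathbb P_N)>\epsilon$. We omit the argument when the center is $\mathbb P$. If $W(\mathbb P_N,\mathbb P)\le\delta/2$, changing the center from $\mathbb P$ to $\mathbb P_N$ changes the ratio $R_C^\delta/R_D^\delta$ by a factor of at most 3 (Lemma 1).

### 1.2 Literature Review

The CVaR approximation of chance constraints is analyzed in [2], and the authors in [3] introduced scaling parameters for joint constraints. With given first and second moments, optimal scalings make the approximation exact for affine constraints [4]; see [5] for nonlinear constraints.

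Wasserstein ambiguity behaves differently. For the affine models of [6, 7], suitably scaled CVaR is exact when $\epsilon\le1/N$, but the authors in [7] showed that it can be arbitrarily poor on unrestricted data. Some assumption such as (A3) is therefore needed. The authors in [8] obtained exactness results with one scaling per scenario, which is a different model. For fixed constraints and light-tailed data, the authors in [9, 10] proved that the CVaR cost is asymptotically optimal as $\epsilon\to0$. Log-concave centers were used in [12] to prove convexity of Wasserstein chance constraints. The accuracy of $Z_C$ is assessed numerically in [1].

For $T=1$ and $\delta=0$, the quantity $R_C^0$ is the buffered probability of exceedance [13]. It is at most $e$ times a positive violation probability under (A3), by a standard tangent argument for the log-concave function $s\mapsto\mathbb P\{f_1<s\}$. Summing over the constraints gives a loss of order $T$. We know of no earlier sublinear bound, and of no growing lower bound, under (A1)–(A3).

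Our results in fixed dimension draw on harmonic analysis. The planar example is a quantitative relative of Nikodym's set [14] and uses digit expansions in the manner of Sawyer [15] and Keich [16]. The upper bounds use theorems of Katz [17] and of Wang and Zahl [18], stated in Section 4. Projective maps were used to relate Kakeya and Nikodym estimates by Tao [19]. Our choice of a minimal subfamily follows an idea of Petridis [20].

### 1.3 Contributions, Structure, and Notations

Under (A1)–(A3), we prove the following.

1. The ratio $R_C^\delta/R_D^\delta$ is at most $15\sqrt{T\ln(eT)}$ for every dimension, norm and $\delta>0$. In dimension $T$ and for small $\delta$, it can reach $\frac14\sqrt{T\ln(eT)}$.
2. For the uniform distribution on the unit disc and large $\nu=\min\{T,1/\delta\}$, the largest ratio lies between constant multiples of $\ln\nu/(\ln\ln\nu)^3$ and $\ln\nu$. In the example, the unsafe sets are ellipses, the true risk tends to 0 and the CVaR risk tends to 1.
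3. For the uniform distribution on the unit ball of $\mathbb R^m$, $m\ge2$, a guarantee $\delta^{-o(1)}$ that is uniform in $T$ is equivalent to the tube doubling conjecture in $\mathbb R^m$.

Section 2 collects elementary estimates. Section 3 proves the first result, and Section 4 proves the other two. Section 5 concludes. Two constructions are verified in Appendix A.

**Notation.** We write $[T]=\{1,\dots,T\}$, $(a)_+=\max\{a,0\}$, $\mathbb I_A$ for an indicator and $|A|$ for Lebesgue measure. For $A\subseteq\Xi$, let $A^r=\{\zeta\in\Xi:\operatorname{dist}(\zeta,A)<r\}$. The unsafe set of a system is $U=\{\min_tf_t<0\}$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $m$, and is used only in fixed dimension.

## 2 Basic Estimates

**Lemma 1.** *Let $f$ be a system and $\delta>0$.*

*(i) If $W(\mathbb P_N,\mathbb P)\le\delta/2$, then $\frac12R^\delta(\mathbb P)\le R^\delta(\mathbb P_N)\le\frac32R^\delta(\mathbb P)$ for both $R=R_D$ and $R=R_C$. Moreover, $R_C^\delta(\mathbb P_N)\ge R_C^0(\mathbb P)$.*

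*(ii) For measurable $\ell\ge0$, $\lambda\ge0$ and $\mathbb Q\in\mathcal B_\delta(\mathbb P)$,*
$$\mathbb E_{\mathbb Q}[\ell]\le\lambda\delta+\mathbb E_{\zeta\sim\mathbb P}\Big[\sup_{\xi\in\Xi}\big(\ell(\xi)-\lambda\|\xi-\zeta\|\big)\Big].$$
*In particular, $\mathbb Q(A)\le\delta/r+\mathbb P(A^r)$ for Borel $A$ and $r>0$.*

*(iii) We have $R_D^\delta>0$, and $\mathbb P(U^r)\le R_D^\delta$ whenever $0<r<\delta/R_D^\delta$.*

*(iv) If nonnegative measures $\mu_t$ satisfy $\sum_t\mu_t\le\mathbb P$ and $\int f_t\,d\mu_t\le0$ for all $t$, then $\sum_t\mu_t(\Xi)\le R_C^0$. Also, $R_C^0\le R_C^\delta\le1$.*

*Proof.* (i) If $k\ge1$ and $\mathbb Q\in\mathcal B_{k\delta}(\mathbb P)$, then $\mathbb Q/k+(1-1/k)\mathbb P\in\mathcal B_\delta(\mathbb P)$. The integrands are nonnegative, so $R^{k\delta}\le kR^\delta$. Now use $\mathcal B_{\delta/2}(\mathbb P)\subseteq\mathcal B_\delta(\mathbb P_N)\subseteq\mathcal B_{3\delta/2}(\mathbb P)$.

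(ii) Bound $\ell(\xi)$ by $\lambda\|\xi-\zeta\|$ plus the supremum, and integrate against an optimal coupling. For the last statement take $\ell=\mathbb I_A$ and $\lambda=1/r$.

(iii) A countable dense subset of $U$ gives a measurable map $U^r\to U$ that moves each point by less than $r$. Transporting mass $\min\{\mathbb P(U^r),\delta/r\}$ by this map costs at most $\delta$. Hence $R_D^\delta\ge\min\{\mathbb P(U^r),\delta/r\}$ for every $r>0$, which gives both claims.

(iv) For every $\alpha$,
$$\mathbb E_{\mathbb P}\Big[\max_t(1-\alpha_tf_t)_+\Big]\ge\sum_t\int(1-\alpha_tf_t)\,d\mu_t\ge\sum_t\mu_t(\Xi).$$
The inequality $R_C^0\le R_C^\delta$ is immediate. Each $f_t$ has an affine minorant, and first moments are bounded on $\mathcal B_\delta(\mathbb P)$. Letting $\alpha\to0$ therefore gives $R_C^\delta\le1$. ∎

**Remark 1.** For fixed $\delta>0$, the hypothesis of (i) holds almost surely for all large $N$. All examples below therefore give data-driven instances of (1).

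## 3 The Sharp Order in Arbitrary Dimension

**Theorem 1.** *Let $T\ge1$ and $\Lambda=\sqrt{T\ln(eT)}$.*

*(i) Under (A1)–(A3), $R_C^\delta\le15\Lambda R_D^\delta$ for every $\delta>0$.*

*(ii) There are a log-concave distribution on $\mathbb R^T$ and a system of $T$ piecewise linear functions such that $R_C^0\ge\frac14\Lambda R_D^\delta$ for all sufficiently small $\delta>0$.*

*Proof.* (i) Put $p=R_D^\delta$. Since $R_C^\delta\le1$, we may assume $p<1/2$. Set
$$L=\ln(eT),\qquad K=\sqrt{T/L},\qquad q=p/T,\qquad r=\delta/(5p),\qquad V=U^{4r}.$$
Then $K,L\ge1$ and $\Lambda=KL=T/K$. Lemma 1(iii) gives $\mathbb P(V)\le p$. Define
$$H_t(\zeta)=\sup_{\xi\in\Xi}\big(1-\alpha_tf_t(\xi)-\Lambda\|\xi-\zeta\|/r\big).$$
We will choose each $\alpha_t>0$ so that
$$\mathbb E_{\mathbb P}\big[(H_t-(1+\Lambda)\mathbb I_V)_+\big]\le8\Lambda q. \tag{3}$$
This suffices, because Lemma 1(ii) with $\lambda=\Lambda/r$ then gives
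$$R_C^\delta\le5\Lambda p+\mathbb E_{\mathbb P}\Big[\max_t(H_t)_+\Big]\le5\Lambda p+(1+\Lambda)p+8\Lambda qT\le15\Lambda p.$$

Fix $t$ and drop it from the notation. For $s\in\mathbb R$ and $\rho>0$, let
$$A(s,\rho)=\{f<s\}^{\rho r},\qquad\phi(s,\rho)=\mathbb P(A(s,\rho)).$$
By (A1),
$$(1-w)A(s,\rho)+wA(s',\rho')\subseteq A\big((1-w)s+ws',(1-w)\rho+w\rho'\big),$$
so $\phi$ is jointly log-concave by (A3). It is nondecreasing in both arguments, is left-continuous in $s$, and tends to 1 as $s\to\infty$. Also $A(0,4)\subseteq V$. We distinguish two cases.

*Case 1: $\phi(0,3)\le q$.* Let $\sigma=\sup\{s:\phi(s,1)\le2q\}$, which is finite because $2q<1$.

If $\zeta\in A(s,1)$ for all $s>0$, compactness gives a point within distance $r$ of $\zeta$ at which $f\le0$. Moving this point slightly toward one at which $f<0$ shows that $\zeta\in A(0,3)$. Thus $\lim_{s\downarrow0}\phi(s,1)\le q$, and $\sigma>0$. Rescale $f$ so that $\sigma=1$, and take $\alpha=1$.

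We claim that
$$\phi(1-v,1+v)\le2q\,2^{-v},\qquad v=0,1,2,\dots \tag{4}$$
For $v=0$ this follows from left-continuity. For $v\ge1$, take $s\in(1,2)$ and $w=s/(s+v-1)$. Then
$$(1-w)(s,1)+w(1-v,1+v)=(0,1+wv),\qquad 1+wv\le3.$$
Since $\phi(s,1)>2q$, log-concavity gives $q\ge(2q)^{1-w}\phi(1-v,1+v)^w$. Letting $s\downarrow1$ proves (4).

Suppose that $H(\zeta)>u$ for an integer $u\ge0$. Take a point $\xi$ witnessing this, and let $j=\lfloor\|\xi-\zeta\|/r\rfloor$. Then $f(\xi)<1-u-j$, so $\zeta\in A(1-v,1+v)$ with $v=u+j$. Summing (4) over $j$ gives $\mathbb P\{H>u\}\le4q\,2^{-u}$. Hence $\mathbb E_{\mathbb P}[H_+]\le8q$, which implies (3).

*Case 2: $\phi(0,3)>q$.* By left-continuity and monotonicity, the concave function $\ln\phi$ is finite near $(0,4)$. Let $(a,b)$ be a supergradient there, and put $p_0=\phi(0,4)\le p$. Then
$$\phi(s,\rho)\le p_0\,e^{as+b(\rho-4)}\qquad\text{for all }s\in\mathbb R,\ \rho>0. \tag{5}$$
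Letting $s\to\infty$ at $\rho=4$ shows that $a>0$. Taking $(s,\rho)=(0,3)$ shows that $e^b\le T$. Rescale $f$ so that $a=1$, and take $\alpha=K$.

Let $g_j(\zeta)=\inf\{f(\xi):\xi\in\Xi,\ \|\xi-\zeta\|<jr\}$, so that $\{g_j<s\}=A(s,j)$. Splitting the supremum according to distance gives
$$H\le\max\Big\{1-Kg_4,\ \sup_{j\ge4}\,(1-Kg_{j+1}-\Lambda j)\Big\},$$
where $j$ ranges over the integers. Since $\{g_4<0\}\subseteq V$,
$$\big(1-Kg_4-(1+\Lambda)\mathbb I_V\big)_+\le\mathbb I_{\{0\le g_4<1/K\}}+K(-g_4-L)_+.$$
By (5), the expectation of the right-hand side is at most
$$p_0(e^{1/K}-1)+Kp_0e^{-L}\le2p/K+Kq\le3\Lambda q.$$
For $j\ge4$, (5) also gives
$$\mathbb E_{\mathbb P}\big[(1-Kg_{j+1}-\Lambda j)_+\big]=K\int_0^\infty\phi\big(\tfrac1K-Lj-u,\ j+1\big)\,du\le Kp\,e^{1-Lj}T^{j-3}\le Kq\,e^{1-j}.$$
These terms sum to at most $\Lambda q$. This proves (3).

(ii) Let $h=\sum_{i\in[T]}1/i$ and $\theta=\sqrt{h/(2T)}<1$. Let $\theta-\xi_1,\dots,\theta-\xi_T$ be independent exponential variables with mean 1. On $\Xi=(-\infty,\theta]^T$, define
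$$f_t(\xi)=\xi_t+M\sum_{i\ne t}(\xi_i)_+.$$
The orthant $O=\{\xi\le0\}$ has probability $p=e^{-\theta T}$. As $M\to\infty$, each closed set $\{f_t\le0\}$ decreases to $O$. Fix $M$ so that their union has probability less than $2p$. Lemma 1(ii) with $r=\sqrt\delta$ gives $R_D^\delta\le2p$ for small $\delta$.

Let $B_t$ be the part of $O$ on which $\xi_t$ is the unique smallest coordinate. Let $O_t$ be the set on which $\xi_t$ is the only positive coordinate. These $2T$ sets are disjoint, and $f_t=\xi_t$ on $B_t\cup O_t$.

Conditionally on $O$, the variables $-\xi_i$ are again independent exponentials with mean 1, and their maximum has mean $h$. By symmetry,
$$\int_{B_t}f_t\,d\mathbb P=-ph/T=-2p\theta^2.$$
Moreover, $\mathbb P(O_t)=p(e^\theta-1)\in[p\theta,2p\theta]$, so $\int_{O_t}f_t\,d\mathbb P\le2p\theta^2$. Applying Lemma 1(iv) to the restrictions of $\mathbb P$ to $B_t\cup O_t$ gives
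$$R_C^0\ge pT\theta=p\sqrt{Th/2}\ge p\Lambda/2,$$
because $h\ge\max\{1,\ln T\}\ge\frac12\ln(eT)$. ∎

Theorem 1(i) and Lemma 1(i) give the following guarantee for the model of [1].

**Corollary 1.** *Suppose that (A3) holds and $W(\mathbb P_N,\mathbb P)\le\delta/2$. For every decision $x$ satisfying (A1) and (A2),*
$$x\in Z_D\Big(\frac{\epsilon}{46\sqrt{T\ln(eT)}}\Big)\quad\Longrightarrow\quad x\in Z_C(\epsilon).$$

**Remark 2.** By Theorem 1(ii), only the constant in Corollary 1 can be improved if the factor is to depend on $T$ alone. The example has risk of order $\exp(-\sqrt{Th/2})$, so it does not establish sharpness at a fixed $\epsilon$. The next proposition shows that, at a fixed $\epsilon$, the loss can still exceed every power of $\ln T$. Its proof is in Appendix A.

**Proposition 1.** *For every integer $k\ge1$, there are a log-concave distribution in dimension $k9^k$ and a system of at most $e^{8k^2}$ piecewise linear functions such that $R_C^0\ge1-2e^{-k}$ and, for all sufficiently small $\delta>0$, $R_D^\delta\le2e^{-k}$.*

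## 4 Uncertainty of Fixed Dimension

In this section the norm is Euclidean, $\Xi$ is the closed unit ball of $\mathbb R^m$, $\mathbb P$ is uniform on $\Xi$, and $0<\delta\le1$. Define
$$\Gamma_m(T,\delta)=\sup\big\{R_C^\delta/R_D^\delta:\ \text{systems with at most }T\text{ functions}\big\}.$$
The value $T=\infty$ allows all finite systems.

By Steiner's formula, the $r$-neighborhood of a convex subset of $\Xi$ adds volume $\lesssim r$ when $r\le1$. Lemma 1(ii) with $r=\sqrt\delta$ therefore gives, for a system of $T$ functions,
$$R_D^\delta\lesssim|U|+T\sqrt\delta. \tag{6}$$

Our upper bounds rest on the following reduction.

**Lemma 2.** *For every system, there are convex sets $V_t\subseteq\Xi$, each containing a ball of radius $\delta/5$, and points $o_t\in V_t$ such that*
$$\frac{R_C^\delta}{R_D^\delta}\le4+2\,\frac{|\bigcup_t(2V_t-o_t)|}{|\bigcup_tV_t|}.$$

*Proof.* Let $p=R_D^\delta$ and $r=\delta/(2p)\ge\delta/2$. Let $o_t$ minimize $f_t$ on $\Xi$, and set $\alpha_t=-1/f_t(o_t)$ and $V_t=\{f_t<0\}^r$. Then $V_t$ contains the ball $(1-\delta/5)o_t+(\delta/5)\Xi$. By Lemma 1(iii), $\mathbb P(\bigcup_tV_t)\le p$.

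The function $\max_t(1-\alpha_tf_t)_+$ is at most 2 and vanishes outside $A=\bigcup_t\{\alpha_tf_t<1\}$. If $\zeta\in\Xi$, $\|\zeta-\xi\|<r$ and $\alpha_tf_t(\xi)<1$, then $f_t((\xi+o_t)/2)<0$, and hence $(\zeta+o_t)/2\in V_t$. Thus $A^r\subseteq\bigcup_t(2V_t-o_t)$. Lemma 1(ii) gives $R_C^\delta\le4p+2\mathbb P(A^r)$, and the claim follows. ∎

### 4.1 Quadratic constraints in the plane

We recall a theorem of Katz.

**Lemma 3.** (Directional Maximal Inequality, [17]) *Let $\Omega$ be a set of $n$ directions in the plane. Let $M_\Omega g(z)$ be the supremum of the averages of $|g|$ over rectangles that contain $z$ and have a side parallel to a direction in $\Omega$. Then, for $s>0$,*
$$|\{M_\Omega g>s\}|\lesssim s^{-2}\ln(2n)\,\|g\|_2^2.$$

A bounded planar convex set of positive area lies in a rectangle of at most twice its area, whose longer side has the length of its diameter. Apply Lemma 3 with $g=\mathbb I_{\bigcup_tV_t}$ to these rectangles. For bounded convex sets $V_t\subseteq V_t'$ with $0<|V_t'|\le4|V_t|$, we obtain
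$$\Big|\bigcup_{t\in[T]}V_t'\Big|\lesssim\ln(2T)\,\Big|\bigcup_{t\in[T]}V_t\Big|. \tag{7}$$

For the lower bound we need ellipses with a small union whose very slight enlargements cover a square. They are constructed in Appendix A.

**Proposition 2.** *For every sufficiently large integer $k$, there is a finite family $\mathcal Q_k$ of strictly convex quadratic functions on $\mathbb R^2$, with $\ln\#\mathcal Q_k\lesssim k\ln k$, such that:*

*(i) the sets $\{q\le5k^{-4}\}$, $q\in\mathcal Q_k$, cover $(0,1]^2$ and lie within distance 30 of the origin;*

*(ii) $0<|\{q\le5k^{-4}\}|\le4\,|\{q\le-1/8\}|$ for every $q\in\mathcal Q_k$;*

*(iii) $\big|\bigcup_{q\in\mathcal Q_k}\{q\le0\}\big|\lesssim(\ln k)^2/k$.*

**Theorem 2.** *Let $m=2$, and suppose that $\nu=\min\{T,1/\delta\}$ exceeds a sufficiently large absolute constant. Then*
$$\frac{\ln\nu}{(\ln\ln\nu)^3}\lesssim\Gamma_2(T,\delta)\lesssim\ln\nu.$$
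*Moreover, some system of at most $T$ strictly convex quadratic functions satisfies*
$$R_D^\delta\lesssim\frac{(\ln\ln\nu)^3}{\ln\nu},\qquad1-R_C^0\lesssim\frac{\ln\ln\nu}{\ln\nu}. \tag{8}$$

*Proof.* *Upper bound.* Lemma 2 and (7), with $V_t'=2V_t-o_t$, give $\Gamma_2(T,\delta)\lesssim\ln(2T)$.

The rectangle enclosing $V_t'$ has sides $4\ge a\ge b\ge2\delta/5$. Its direction is within angle $2\delta$ of one of $\lceil1/\delta\rceil$ equally spaced directions. It is therefore contained in a rectangle with that direction and with sides $a+2\delta b\le3a$ and $b+2\delta a\le21b$. The set $V_t$ still occupies a fixed fraction of this rectangle. Lemmas 2 and 3 now give $\Gamma_2(T,\delta)\lesssim\ln(2/\delta)$.

*Lower bound.* Take all the functions $\xi\mapsto q(k(\xi-z))$ with $q\in\mathcal Q_k$, $z\in k^{-1}\mathbb Z^2$ and $\|z\|\le1-30/k$. Their number $T_k$ satisfies $\ln T_k\lesssim k\ln k$. Put
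$$F_t=\{f_t\le5k^{-4}\},\qquad C_t=\{f_t\le-1/8\}.$$
By Proposition 2, these ellipses lie in $\Xi$, and
$$1-\mathbb P\Big(\bigcup_tF_t\Big)\lesssim\frac1k,\qquad|U|\lesssim\frac{(\ln k)^2}{k}.$$

Consider any $\alpha$ with $\mathbb E_{\mathbb P}[\max_t(1-\alpha_tf_t)_+]\le1$, and let $I=\{t:\alpha_t\ge k^3\}$. The integrand is at least $k^3/8$ on $\bigcup_{t\in I}C_t$, so this union has probability at most $8k^{-3}$. By (7),
$$\mathbb P\Big(\bigcup_{t\in I}F_t\Big)\lesssim k^{-3}\ln(2T_k)\lesssim\frac1k.$$
For $t\notin I$, we have $1-\alpha_tf_t\ge1-5/k$ on $F_t$. The integrand is therefore at least $1-5/k$ outside a set of probability $\lesssim1/k$. It follows that $1-R_C^0\lesssim1/k$.

Finally, take $k=\lfloor c_0\ln\nu/\ln\ln\nu\rfloor$, with $c_0>0$ small enough that $T_k\le\nu^{1/4}$. Then $T_k\le T$ and $T_k\sqrt\delta\le\nu^{-1/4}$. Estimate (6) gives (8), which implies the lower bound on $\Gamma_2$. ∎

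**Example 1.** Let $S=[0,1]$, $c=-1$ and $f_t(x,\xi)=xf_t(\xi)$, with the system from (8). This DRCCP has the quadratic form and the ellipsoidal support considered in [1, Proposition 4]. Fix any $\epsilon\in(0,1)$, take $\nu$ large, and suppose that $W(\mathbb P_N,\mathbb P)\le\delta/2$. Lemma 1(i) gives
$$S\cap Z_D(\epsilon)=[0,1],\qquad S\cap Z_C(\epsilon)=\{0\}.$$
Every decision is feasible, yet the CVaR model rejects every nonzero one, whatever scalings are used.

### 4.2 Higher dimensions and tube doubling

A *$w$-tube* $\tau$ is the open $w$-neighborhood of a unit segment. We write $2\tau$ for its dilation by 2 about its center. The tube doubling conjecture [18, Conjecture 1.11] is the following statement.

**(TD$_m$)** *For every $\eta>0$ and all sufficiently small $w>0$, every finite family of $w$-tubes in $\mathbb R^m$ satisfies $|\bigcup2\tau|\le w^{-\eta}|\bigcup\tau|$.*

**Lemma 4.** (Theorem 1.12 in [18]) *The statement (TD$_3$) is true.*

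**Theorem 3.** *Fix $m\ge2$. Then (TD$_m$) holds if and only if, for every $\eta>0$, we have $\Gamma_m(\infty,\delta)\le\delta^{-\eta}$ for all sufficiently small $\delta$. In particular, $\Gamma_3(\infty,\delta)=\delta^{-o(1)}$.*

*Proof.* *Sufficiency of (TD$_m$).* Take $V=V_t$ and $o=o_t$ from Lemma 2. Let $o'$ be the center of a ball of radius $\rho=\delta/5$ in $V$. For $\zeta=2v-o$ with $v\in V$, put
$$z=\frac{o+o'}2,\qquad z'=\frac{2z+\zeta}3=\frac{o'+2v}3.$$
By convexity, $V$ contains the balls of radii $\rho/2$ and $\rho/3$ around $z$ and $z'$, respectively.

Let $d=\max\{\|z'-z\|,\rho/6\}\le2$, and let $l\in(d/2,d]$ be a power of 2. Consider the segment of length $l$ that starts at $z$ and points toward $\zeta$, in any direction if $\zeta=z$. Its $\rho/3$-neighborhood lies in $V$. Hence so does its $l\rho/6$-neighborhood, which is a $(\rho/6)$-tube scaled by $l$. The 16-fold dilation of this tube contains $\zeta$, since $\|\zeta-z\|\le6l$.

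There are $\lesssim\ln(2/\delta)$ possible values of $l$. For each of them, apply (TD$_m$) four times. The tubes are open, so the inequality extends to infinite families by exhaustion with compact sets. Lemma 2 gives $\Gamma_m(\infty,\delta)\lesssim(\delta/30)^{-4\eta}\ln(2/\delta)$ for every $\eta>0$ and small $\delta$, as required.

*Necessity of (TD$_m$).* Suppose that, for some $\kappa>0$ and arbitrarily small $w$, a finite family satisfies $|\bigcup2\tau|>w^{-\kappa}|\bigcup\tau|$. We turn it into a system in four steps.

*Step 1: a minimal family.* Group the tubes by center, using a fixed fine grid, and by direction, using a fixed fine partition of the sphere. Each point meets tubes from boundedly many groups. Hence one group has doubling ratio $\gtrsim w^{-\kappa}$.

Write points as $(s,y)\in\mathbb R\times\mathbb R^{m-1}$. After a rigid motion, the axes in this group have equations $y=a+sb$ with $\|a\|,\|b\|\le1/20$. Each unit segment crosses the slab $X=\{|s|\le1/4\}$, and each doubled tube lies in $\{|s|\le2\}$.

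Choose a maximal $w$-separated subset $\{(a_t,b_t)\}$ of the axis parameters. It has $\lesssim w^{-2m}$ elements. Let
$$K_t=\{(s,y):\|y-a_t-sb_t\|\le6w\},\qquad E_I=\bigcup_{t\in I}K_t.$$
The sets $K_t$ cover the doubled tubes. Inside $X$, they lie within distance $6w$ of the unit segments. By a packing argument, that neighborhood has volume $\lesssim|\bigcup\tau|$, where the union is over the chosen group.

Put $G=w^{-\kappa/2}$ and $Y=\{-2\le s\le-1/4\}$. For small $w$, after reflecting $s$ if necessary, the full index set therefore satisfies
$$|E_I\cap Y|\ge G\,|E_I\cap X|.$$
Keep a nonempty index set that is minimal under inclusion with this property. Call it $[T]$, and put $E=E_{[T]}$. Every proper subset satisfies the reverse weak inequality. Subtracting gives
$$|(E\setminus E_I)\cap Y|\ge G\,|(E\setminus E_I)\cap X|\qquad\text{for all }I\subseteq[T]. \tag{9}$$

*Step 2: a slab and a projective map.* Let $n=\lfloor G^{1/(2m+3)}\rfloor$ and $\theta=1/(2n^2)$. Cut $X$, from left to right, into slabs $X_1,\dots,X_{n^2}$ of width $\theta$. The volumes $v_j=|E\cap X_j|$ satisfy $\theta w^{m-1}\lesssim v_j\lesssim\theta$.

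Choose $j$ to maximize $2^{j/n}v_j$, and put $v=v_j$. Comparison with the last slab gives $n^2-j\lesssim n\ln(1/w)$, so $j\ge n$ for small $w$. Maximality also gives
$$v_{j-i}\le2v\qquad(0\le i<n). \tag{10}$$

Write $X_j=\{\theta\le s_0-s\le2\theta\}$. For $s<s_0$, define
$$u=\frac{\theta}{s_0-s},\qquad\Pi(s,y)=\frac u2\,(1,y).$$
This projective map is injective, preserves convexity, and has Jacobian $2^{-m}u^{m+1}/\theta$. The sets $K_t'=\Pi(K_t\cap\{-2\le s\le s_0-\theta\})$ are compact convex subsets of $\Xi$. Define
$$f_t(\xi)=\frac1n-2\xi_1+M\operatorname{dist}(\xi,K_t').$$
These functions are convex, and $f_t=1/n-u$ on $K_t'$. In particular, they form a system.

*Step 3: the true risk.* As $M\to\infty$, the set $\{f_t\le0\}$ decreases to the part of $K_t'$ on which $u\ge1/n$. This part comes from the slabs $X_{j-i+1}$ with $1\le i<n$, and $u\le1/i$ on $X_{j-i+1}$. By (10), we can fix $M$ so large that
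$$|U|\lesssim\frac v\theta\sum_{i\ge1}i^{-m-1}\lesssim\frac v\theta.$$
Take $\delta=w^{6m}$. Then $T\sqrt\delta\lesssim w^m\lesssim v/\theta$, and (6) gives $R_D^\delta\lesssim v/\theta$.

*Step 4: the CVaR risk.* Given $\alpha$, let $I=\{t:\alpha_t\ge n/2\}$.

Suppose first that $|E_I\cap X_j|\ge v/2$. Since $u\ge1/2$ on $X_j$, the image of this set has volume $\gtrsim v/\theta$. On that image, $\max_t(1-\alpha_tf_t)\ge n/4$.

Otherwise, (9) gives $|(E\setminus E_I)\cap Y|\ge Gv/2$. Since $u\ge\theta/3$ on $Y$, the image of this set has volume $\gtrsim\theta^{m+1}Gv/\theta\gtrsim nv/\theta$. Each of its points lies in some $K_t'$ with $t\notin I$, where $1-\alpha_tf_t\ge1/2$.

In both cases the expected integrand is $\gtrsim nv/\theta$, so $R_C^0\gtrsim nv/\theta$. Therefore
$$\Gamma_m(\infty,\delta)\gtrsim n\gtrsim\delta^{-\kappa/(12m(2m+3))}$$
for arbitrarily small $\delta$, and the stated bound on $\Gamma_m$ fails. This proves the equivalence. The case $m=3$ follows from Lemma 4. ∎

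**Remark 3.** The system in this proof has $\lesssim w^{-2m}$ functions. A guarantee $\sup_\delta\Gamma_m(T,\delta)\le T^{o(1)}$ would therefore also imply (TD$_m$).

## 5 Conclusion

We studied the conservatism that remains in the model of Gu and Wang after its scalings have been optimized. Under (A1)–(A3), its worst-case order is $\sqrt{T\ln(eT)}$. It is unbounded even for quadratic constraints and uniform data on a disc. For uniform data on a ball, a guarantee subpolynomial in $1/\delta$ is equivalent to tube doubling. The lower bounds hold for all scalings, so no better algorithm for the biconvex problem can remove them.

Two gaps remain. One is the factor $(\ln\ln\nu)^3$ in Theorem 2. The other is the growth in $T$ at a fixed risk level and in unrestricted dimension, where Proposition 1 gives $\exp(\Omega(\sqrt{\ln T}))$ and Theorem 1 gives $O(\sqrt{T\ln T})$.

## Reference

1. Gu, Y., Wang, Y.: Distributionally robust joint chance-constrained programming with Wasserstein metric. arXiv:2103.04790 (2021)
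2. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
3. Chen, W., Sim, M., Sun, J., Teo, C.P.: From CVaR to uncertainty set: Implications in joint chance-constrained optimization. Oper. Res. **58**, 470–485 (2010)
4. Zymler, S., Kuhn, D., Rustem, B.: Distributionally robust joint chance constraints with second-order moment information. Math. Program. **137**, 167–198 (2013)
5. Yang, W., Xu, H.: Distributionally robust chance constraints for non-linear uncertainties. Math. Program. **155**, 231–265 (2016)
6. Xie, W.: On distributionally robust chance constrained programs with Wasserstein distance. Math. Program. **186**, 115–155 (2021)
7. Chen, Z., Kuhn, D., Wiesemann, W.: On approximations of data-driven chance constrained programs over Wasserstein balls. arXiv:2206.00231 (2022)
8. Jiang, N., Chen, R.: Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957 (2026)
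9. Blanchet, J., Jorritsma, J., Zwart, B.: Optimization under rare events: scaling laws for linear chance-constrained programs. arXiv:2407.11825 (2024)
10. Deo, A., Murthy, K.: The scaling behaviors in achieving high reliability via chance-constrained optimization. arXiv:2504.07728 (2025)
11. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
12. Shen, H., Jiang, R.: Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486 (2021)
13. Mafusalov, A., Uryasev, S.: Buffered probability of exceedance: mathematical properties and optimization. SIAM J. Optim. **28**, 1077–1103 (2018)
14. Nikodym, O.: Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles. Fund. Math. **10**, 116–168 (1927)
15. Sawyer, E.: Families of plane curves having translates in a set of measure zero. Mathematika **34**, 69–76 (1987)
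16. Keich, U.: On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. Bull. London Math. Soc. **31**, 213–221 (1999)
17. Katz, N.H.: Maximal operators over arbitrary sets of directions. Duke Math. J. **97**, 67–79 (1999)
18. Wang, H., Zahl, J.: Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions. arXiv:2502.17655 (2025)
19. Tao, T.: The Bochner–Riesz conjecture implies the restriction conjecture. Duke Math. J. **96**, 363–375 (1999)
20. Petridis, G.: New proofs of Plünnecke-type estimates for product sets in groups. Combinatorica **32**, 721–733 (2012)

## Appendix A: Proofs

**Proof of Proposition 1.** Let $m=k9^k$ and $\theta=9^{-k}$. Let $\theta-\xi_i$, $i\in[m]$, be independent exponential variables with mean 1, and let $\Xi=(-\infty,\theta]^m$. The orthant $O=\{\xi\le0\}$ has probability $p=e^{-k}$, and $\theta\le p/(3k)$. For $I\subseteq[m]$ with $1\le\#I\le3k$, define
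$$f_I(\xi)=\max_{i\in I}\xi_i+M\sum_{i\notin I}(\xi_i)_+.$$
There are at most $m^{3k}\le e^{8k^2}$ such functions. Each set $\{f_I\le0\}$ decreases to $O$ as $M\to\infty$. As in Theorem 1(ii), we get $R_D^\delta\le2p$ for large $M$ and small $\delta$.

Let $O_I$ be the event that exactly the coordinates in $I$ are positive. Put $\pi_I=\mathbb P(O_I)$ and $\mu_I=\mathbb P|_{O_I}+\pi_I\,\mathbb P|_O$. Then $\sum_I\mu_I\le\mathbb P$. The conditional mean of $f_I$ on $O$ is $-1/\#I$, and $f_I\le\theta$ on $O_I$. Hence
$$\int f_I\,d\mu_I\le\pi_I\,(\theta-p/\#I)\le0.$$
Let $J$ be the number of positive coordinates. We have $\mathbb P\{J=0\}=e^{-k}$. Also $\mathbb E[e^J]\le e^{(e-1)k}$, so $\mathbb P\{J>3k\}\le e^{-k}$. Lemma 1(iv) gives $R_C^0\ge\sum_I\pi_I\ge1-2e^{-k}$. ∎

**Proof of Proposition 2.** *Construction.* Put
$$\theta=k^{-4},\qquad B_j=(1+1/k)^j,\qquad\beta_j=B_j/k,\qquad b_j=\sum_{i=1}^j\beta_i,$$
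so that $B_j-1\le b_j\le2B_j$. Let $J$ be the least index with $b_J\ge2/\theta$, and set $n=3J$ and $w=2^{-2J}$. For large $k$,
$$k\le J\lesssim k\ln k,\qquad1/\theta\le B_J\lesssim1/\theta.$$

For $j\in[n]$, let $h_j$ be the largest power of 2 not exceeding $1/(n\beta_j)$. Then $1\ge h_1\ge\dots\ge h_n$, $h_n\le\theta$ and $1/h_n\le k^{O(1)}$. For $u\in(0,1]$, let $c_j(u)=h_j\lceil u/h_j\rceil$. The dyadic grids are nested, so $c_j(u)$ determines $c_i(u)$ for all $i\le j$.

For $\sigma\in\{0,1\}^n$, define the affine functions
$$a_j^u(s)=1+\sum_{i=1}^j\beta_i\,(c_i(u)-s),\qquad\ell_{u,\sigma}(s)=\sum_{j=1}^n\sigma_j2^{-j}a_j^u(s).$$
The family $\mathcal Q_k$ consists of the strictly convex quadratics
$$q_{u,\sigma}(s,y)=(s-c_n(u)-\theta)(s-c_n(u)-1)+w^{-2}\big(y-\ell_{u,\sigma}(s)\big)^2.$$
It has at most $2^n/h_n$ members, so $\ln\#\mathcal Q_k\lesssim k\ln k$.

*Property (i).* Since $0\le\beta_i(c_i(u)-u)\le1/n$,
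$$1=a_0^u(u)\le a_1^u(u)\le\dots\le a_n^u(u)\le2. \tag{11}$$
Given $y\in(0,1]$, start with remainder $y$. At step $j$, subtract $2^{-j}a_j^u(u)$ and set $\sigma_j=1$ if the result is nonnegative; otherwise keep the remainder and set $\sigma_j=0$. By (11) and induction, the remainder after step $j$ lies in $[0,2^{-j}a_j^u(u)]$. Thus $|y-\ell_{u,\sigma}(u)|\le2^{1-n}$, and
$$q_{u,\sigma}(u,y)\le2\theta(1+\theta)+2^{2-2J}\le5\theta.$$

On $\{q_{u,\sigma}\le5\theta\}$, we have $-1\le s\le3$ and $|y-\ell_{u,\sigma}(s)|\le w$. For such $s$, $|a_j^u(s)|\le1+3b_j\le7(3/2)^j$. Hence $|\ell_{u,\sigma}(s)|\le21$, which gives the bound on the distance.

*Property (ii).* Let $\mu=(1-\theta)^2/4$. Completing the square gives $|\{q\le a\}|=\pi w(\mu+a)$ for $a>-\mu$. The ratio $(\mu+5\theta)/(\mu-1/8)$ tends to 2 as $k\to\infty$.

*Property (iii).* The union lies in $\{0\le s\le2\}$, so it suffices to bound the length of each vertical section. Fix $s$, and suppose that $q_{u,\sigma}(s,y)\le0$. Then
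$$d:=s-u\in[\theta,2],\qquad|y-\ell_{u,\sigma}(s)|\le w,\qquad a_i^u(s)=a_i^u(u)-b_id.$$
Let $j$ be the first index with $a_j^u(s)\le0$. By (11) and the choice of $J$, we have $1\le j\le J$. Also $b_{j-1}d<2$, and so
$$B_jd\le2(1+b_{j-1})d\le8. \tag{12}$$
For $i\ge j$, it follows that
$$|a_i^u(s)-a_{i-1}^u(s)|\le\beta_id+\frac1n\le\frac9k\Big(\frac32\Big)^{i-j}.$$
Since $a_{j-1}^u(s)>0\ge a_j^u(s)$, summing these increments gives $|a_i^u(s)|\le27(3/2)^{i-j}/k$ for $i\ge j$. Together with $w\le2^{-j}/k$, this yields
$$\Big|y-\sum_{i=1}^j\sigma_i2^{-i}a_i^u(s)\Big|\le\frac{82}{k}\,2^{-j}. \tag{13}$$

Call $I=(c_j(u)-h_j,\,c_j(u)]$ the *stopping interval* of $u$. The functions $a_1^u,\dots,a_j^u$, and hence the index $j$, stay the same as $u$ varies over $I$. Distinct stopping intervals are therefore disjoint. For a given interval, the sum in (13) takes at most $2^j$ values. Each stopping interval thus contributes length at most $164/k$ to the section.

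It remains to count the intervals. By (12),
$$|I|=h_j\ge\frac{k}{2nB_j}\ge\frac{kd}{16n}.$$
The intervals that arise with $d\in[D,2D]$ are disjoint, meet $[s-2D,s-D]$, and have length at least $kD/(16n)$. There are at most $16n/k+2\lesssim\ln k$ of them. The range $[\theta,2]$ is covered by $\lesssim\ln k$ such dyadic ranges. Hence there are $\lesssim(\ln k)^2$ stopping intervals, and the section has length $\lesssim(\ln k)^2/k$. ∎
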